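# How Coherent Can a Circle Be? A Sharp Bound for Homogeneous Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaukstad et al. (2026) train non-negative representations to be $\epsilon$-coherent. Under a Lipschitz assumption, they prove that samples and features then have $\epsilon^{1/2}$-interleaved Vietoris–Rips filtrations. We determine how small $\epsilon$ can be for a symmetric representation, using the squared kernel and the normalization of their algorithm. Suppose the data is uniform on a homogeneous space of a compact connected group, such as a circle, torus or sphere, and latent distances are invariant under the group. Then, for any number of features of any shape,

$$\epsilon>\epsilon_*=\frac{12-\pi^2}{24}=0.08876\ldots$$

On the circle this constant is best possible. Representations in this class that approach it must become sparse, and their rearranged features converge in weighted mean square to hyperbolic secants of one common width. Throughout the class, the shift $\epsilon^{1/2}$ is large enough to interleave the sample space with a single point. The constant comes from the sharp inequality $\|f^2*f\|_2^2\le\frac{\pi^2}{12}\|f\|_2^6$ on the real line, which we prove with all cases of equality.

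## 1. Introduction

A population of neurons that encodes an angle faces two demands. Each neuron should respond to a small set of states, so that its activity has a clear meaning. The population response should also change gradually as the angle turns, so that the circle of states is still visible. Narrow tuning curves appear to satisfy both.

Gaukstad et al. (2026) formalize the first demand as *coherence*. Among other conditions, the samples on which a feature fires must have variance at most $\epsilon$. Their guarantee that samples and features share topology improves as $\epsilon$ decreases. On circular data they aim for $0.1$ and report values from $0.14$ to $0.16$. They note that $\epsilon=0$ is possible only for block matrices. Could a wider or better trained network bring a circle arbitrarily close to zero?

The difficulty is that the variance is measured in the latent metric, which the features themselves create. If every tuning curve is made half as wide, the population response moves twice as fast, and the variance hardly changes. Once the curves are narrow, only their shape matters. We solve the resulting extremal problem for representations whose distances respect the symmetry of the data.

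### 1.1 Contributions

All statements about coherence concern the squared kernel used in the experiments of Gaukstad et al.

1. **A sharp lower bound.** If latent distances are invariant under a compact connected group acting transitively on uniform data, the normalized coherence exceeds $\epsilon_*$ (Theorem 3.5). We also give versions for bounded distortion and for finite matrices.
2. **A limit on the topological guarantee.** For large samples of such a representation, the rows are already $\epsilon^{1/2}$-interleaved with a point (Corollary 3.6). An interleaving with this shift therefore cannot certify any loop or void in the feature space.
3. **Optimal tuning curves.** We construct circulant matrices that approach $\epsilon_*$, satisfy the Lipschitz assumption and carry a long-lived loop (Proposition 4.1). In the invariant class, every sequence approaching $\epsilon_*$ has hyperbolic secant features, up to rearrangement and in weighted mean square (Theorem 4.2).

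### 1.2 Related Work

**Row and column duality.** Dowker (1952) proved a duality between the rows and columns of a binary matrix. Vaupel and Dunn (2023) and Huber and Schnider (2025) study weighted and flag versions. The closest work is Gaukstad et al. (2026), whose definitions we use. We know of no earlier quantitative lower bound on their coherence parameter.

**Optimal receptive fields.** Sengupta et al. (2018) derive localized receptive fields on symmetric manifolds from a similarity-matching objective. Following them, we use symmetric data to make a learning objective exactly solvable. Our lower bound assumes no symmetry of the individual features.

**Convolution inequalities.** The sharp Young inequality (Beckner, 1975; Brascamp and Lieb, 1976) has constant $1$ for $L^1*L^2\to L^2$, which here gives only $\epsilon\ge0$. Barnard and Steinerberger (2019) and de Dios Pont and Madrid (2021) study related inequalities in which one function occurs several times. We have not found Theorem 3.4 in the literature. We use the rearrangement inequality of Baernstein (1989), in the form for connected groups that follows from Tao (2017); see Christ and Iliopoulou (2018).

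**ROC analysis.** Bounds between the Bhattacharyya coefficient and the area under a ROC curve are classical (Barrett et al., 1998; Shapiro, 1999). So is the local optimality of the Wilcoxon test for logistic shifts (Hájek and Šidák, 1967). Lemma A.3 belongs to this circle of ideas, and we claim no priority for it. Our observation is that it can be applied at all shifts at once, with one function extremal for every shift.

## 2. Background

Let $M\in\mathbb R_+^{m\times n}$ have non-zero rows $\mathcal R=\{r_i\}$ and non-zero columns $\mathcal C=\{c_j\}$. The *squared kernel* and the barycentric maps are

$$W_{ij}=\frac{M_{ij}^2}{\|r_i\|^2},\quad V_{ji}=\frac{M_{ij}^2}{\|c_j\|^2},\quad \phi(r_i)=\sum_jW_{ij}c_j,\quad \psi(c_j)=\sum_iV_{ji}r_i.$$

The matrix is *$\epsilon$-coherent* if all the numbers

$$\mathrm{Var}_{\mathcal C}(c_j)=\sum_iV_{ji}\|r_i-\psi(c_j)\|^2,\qquad \mathrm{Cov}_{\mathcal R}(r_i)=\sum_jW_{ij}\|r_i-\psi(c_j)\|^2,$$

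and their analogues for $M^T$, are at most $\epsilon$. The *normalized coherence* is the least such $\epsilon$ after the row and column metrics are divided by their mean pairwise distances $\bar d_R$ and $\bar d_C$.

The complex $VR_t(P)$ consists of the non-empty subsets of $P$ of diameter at most $2t$. The theorem of Gaukstad et al. gives an $\epsilon^{1/2}$-interleaving of $VR(\mathcal R)$ and $VR(\mathcal C)$ when $M$ is $\epsilon$-coherent and $\phi,\psi$ are $1$-Lipschitz.

We write $\mathbb T=\mathbb R/\mathbb Z$ and

$$\gamma=1-\frac{\pi^2}{12}=0.17753\ldots,\qquad \epsilon_*=\frac\gamma2,\qquad S_\lambda(x)=\sqrt{\lambda/2}\,\operatorname{sech}(\lambda x).$$

Appendix A recalls the facts about rearrangement that we need.

## 3. Homogeneous Codes

Let $G$ be a compact connected group with its Haar probability measure. An encoder on a homogeneous space $G/H$ is treated by pulling it back to $G$.

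**Definition 3.1.** A *code* is a bounded measurable map $r=(f_1,\dots,f_n):G\to\mathbb R_+^n\setminus\{0\}$ that is not almost everywhere constant, and in which no feature $f_j$ vanishes almost everywhere. With $\rho_j=f_j^2/\|f_j\|_2^2$, the *variance* of feature $j$ is

$$\mathrm{Var}_j=\frac12\iint\rho_j(x)\rho_j(y)\,\|r(x)-r(y)\|^2\,dx\,dy.$$

Let $\bar d\le d_{\rm rms}$ be the mean and the root mean square of $\|r(x)-r(y)\|$. Put

$$\mu_j=\frac{\|f_j\|_2^2}{\sum_k\|f_k\|_2^2},\qquad \Lambda=\sum_j\mu_j\frac{\|f_j\|_1^2}{\|f_j\|_2^2}\in(0,1).$$

Thus $\mathrm{Var}_j$ is the population value of $\mathrm{Var}_{\mathcal C}(c_j)$. The number $\Lambda$ averages the activity ratio of Treves and Rolls (1991), and is small for sparse codes.

**Definition 3.2.** A code is *$\kappa$-homogeneous* if

$$\|r(zx)-r(zy)\|\le\kappa\,\|r(x)-r(y)\|\qquad\text{for all }x,y,z\in G.$$

It is *homogeneous* if this holds with $\kappa=1$.

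**Example 3.3.** A code of a circle, flat torus or round sphere is homogeneous whenever latent distance is a function of distance in the data. The function is arbitrary, and the features need not be translates of each other.

We begin with the model case of a single tuning curve and all its translates on the line. If $\|f\|_2=1$, each translate has variance $1-\|f^2*f\|_2^2$.

**Theorem 3.4.** *Every non-negative $f\in L^2(\mathbb R)$ satisfies*

$$\|f^2*f\|_2^2\le\frac{\pi^2}{12}\|f\|_2^6.$$

*For $\|f\|_2=1$, equality holds exactly when $f$ is a translate of some $S_\lambda$.*

*Proof sketch.* Let $T$ be the distance between two independent draws from $f^2$. The left side is the expected autocorrelation of $f$ at lag $T$. We bound the autocorrelation at lag $t$ by a universal function of $s(t)=\Pr(T\le t)$. Since $s(T)$ is uniform on $[0,1]$, the expectation of this bound does not depend on $f$. See Appendix B.1.

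**Theorem 3.5.** *Every $\kappa$-homogeneous code satisfies*

$$\max_j\mathrm{Var}_j\ \ge\ \frac{\epsilon_*}{\kappa^2(1-\Lambda/3)}\,d_{\rm rms}^2\ >\ \frac{\epsilon_*}{\kappa^2}\,\bar d^{\,2}.$$

*If the code is homogeneous, then also $\max_j\mathrm{Var}_j>\frac1{16}\operatorname{diam}(r(G))^2$.*

*Proof sketch.* Rearrangement turns each feature into a single bump on the circle. A concavity property extends the argument for Theorem 3.4 to bumps of different shapes. Cutting the circle open creates an error, and a Fourier estimate bounds that error by the variance itself. See Appendix B.2.

The next two statements return to finite matrices.

**Corollary 3.6.** *Let $r$ be a homogeneous code, and let $M_m$ have rows $r(x_1),\dots,r(x_m)$, where $x_1,x_2,\dots$ are independent and uniform. Almost surely, for all large $m$:*

1. *the normalized coherence of $M_m$ exceeds $\epsilon_*$;*
2. *whenever $M_m$ is $\epsilon$-coherent, $VR(\mathcal R)$ is $\epsilon^{1/2}$-interleaved with the filtration of a single point.*

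*Part 2 holds for both the original and the normalized metrics.*

**Corollary 3.7.** *Suppose the rows of $M$ are not all equal and $\|r_{i+1}-r_{k+1}\|=\|r_i-r_k\|$ for all $i,k\in\mathbb Z/m$. Put $\eta=\|r_1-r_0\|$. Then the normalized coherence of $M$ is at least*

$$\Big(1-\frac1m\Big)\epsilon_*-\frac{\eta^2}{6\bar d_R^{\,2}}.$$

Both are proved in Appendix B.3.

**Remark 3.8.** Connectedness, or a small step $\eta$, is essential: the identity matrix has cyclically invariant row distances and is $0$-coherent. Our bounds use only $\mathrm{Var}_{\mathcal C}$, so they survive any weakening of the other three coherence conditions.

## 4. Optimal Tuning Curves

The constant $\epsilon_*$ cannot be raised, even if all four coherence conditions and the Lipschitz assumption are imposed.

**Proposition 4.1.** *Let $f\ge0$ be symmetric decreasing on $\mathbb R$ with $\|f\|_2=1$, and put $\epsilon_f=\frac12(1-\|f^2*f\|_2^2)$. There is a sequence of continuous homogeneous codes on $\mathbb T$ with $\max_j\mathrm{Var}_j/\bar d^{\,2}\to\epsilon_f$. Sampling them at evenly spaced points gives symmetric circulant matrices such that:*

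1. *the normalized coherence tends to $\epsilon_f$, and $\eta/\bar d_R\to0$;*
2. *$\phi$ and $\psi$ are restrictions of a linear $1$-Lipschitz map;*
3. *rows and columns carry a class in $H_1(VR_t)$ that persists from $2t=o(\bar d_R)$ to $2t=(1-o(1))\bar d_R$.*

*Proof sketch.* Approximate a narrow copy of $f$ by a trigonometric polynomial, and take enough equally spaced translates. See Appendix B.4.

Direct integration and Theorem 3.4 give the following values.

| Tuning curve | $\epsilon_f$ | Value |
|---|---|---|
| Indicator of an interval | $1/6$ | $0.1667$ |
| Two-sided exponential | $5/54$ | $0.0926$ |
| Gaussian | $(1-\sqrt{2/3})/2$ | $0.0918$ |
| Hyperbolic secant | $(12-\pi^2)/24$ | $0.0888$ |

The optimal profile is forced even when every feature may have its own shape and width. Let $h_j=f_j^*/\|f_j\|_2$ be the normalized symmetric decreasing rearrangement of $f_j$ on $\mathbb T$, which we identify with $[-\frac12,\frac12]$.

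**Theorem 4.2.** *Consider a sequence of homogeneous codes with $\max_j\mathrm{Var}_j/\bar d^{\,2}\to\epsilon_*$. The group and the number of features may vary. Then $\Lambda\to0$, and there are numbers $\lambda\to\infty$, one for each code, such that*

$$\sum_j\mu_j\,\|h_j-S_\lambda\|_{L^2[-1/2,1/2]}^2\longrightarrow0.$$

*Proof sketch.* Strict concavity forces most features to have nearly the same autocorrelation. After a common rescaling, no mass can concentrate at a point or escape to infinity. The limits are then equality cases of Theorem 3.4. See Appendix B.5.

**Remark 4.3.** Rearrangement cannot be omitted. For a positive integer $k$, replacing $r(x)$ by $r(kx)$ on $\mathbb T$ preserves the variances and the mean distance, but splits each field into $k$ pieces.

## 5. Discussion

For homogeneous representations, further training cannot push the normalized shift in the interleaving theorem below $\epsilon_*^{1/2}\approx0.298$. The reported coherence $0.15$ corresponds to $0.387$. The target $0.1$ is feasible on the circle, but lies only about $13\%$ above the limit. By Corollary 3.6, explaining matching loops of samples and features in this class requires more than an $\epsilon^{1/2}$-interleaving.

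Gaukstad et al. contrast coherence with sparsity. For homogeneous codes the two are linked near the optimum, since Theorem 3.5 gives $\Lambda\le3(1-\epsilon_*/\epsilon)$ at normalized coherence $\epsilon$.

Our results have limits. We have not measured how homogeneous the trained networks are. Moreover, neither rotated MNIST nor a pair of circles is a single orbit of a connected group, so the numerical comparison is only indicative. We do not determine the best constant for $\kappa>1$, for the sphere in particular, or for other kernels.

## References

- Baernstein, A. Convolution and rearrangement on the circle. *Complex Variables* 12, 1989.
- Barnard, R. C. and Steinerberger, S. Three convolution inequalities on the real line with connections to additive combinatorics. arXiv:1903.08731, 2019.
- Barrett, H. H., Abbey, C. K. and Clarkson, E. Objective assessment of image quality III. *J. Opt. Soc. Am. A* 15, 1998.
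- Beckner, W. Inequalities in Fourier analysis. *Ann. of Math.* 102, 1975.
- Brascamp, H. J. and Lieb, E. H. Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Adv. Math.* 20, 1976.
- Christ, M. and Iliopoulou, M. Inequalities of Riesz–Sobolev type for compact connected Abelian groups. arXiv:1808.08368, 2018.
- de Dios Pont, J. and Madrid, J. On classical inequalities for autocorrelations and autoconvolutions. arXiv:2106.13873, 2021.
- Dowker, C. H. Homology groups of relations. *Ann. of Math.* 56, 1952.
- Gaukstad, S., Vaupel, M., Olsen, V. K., Hermansen, E. and Dunn, B. A. Learning coherent representations: a topological approach to interpretability. arXiv:2606.02841, 2026.
- Hájek, J. and Šidák, Z. *Theory of Rank Tests*. Academic Press, 1967.
- Huber, M. and Schnider, P. Flagifying the Dowker complex. arXiv:2508.08025, 2025.
- Sengupta, A. et al. Manifold-tiling localized receptive fields are optimal in similarity-preserving neural networks. *NeurIPS*, 2018.
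- Shapiro, J. H. Bounds on the area under the ROC curve. *J. Opt. Soc. Am. A* 16, 1999.
- Tao, T. An inverse theorem for an inequality of Kneser. arXiv:1711.04337, 2017.
- Treves, A. and Rolls, E. T. What determines the capacity of autoassociative memories in the brain? *Network* 2, 1991.
- Vaupel, M. and Dunn, B. The bifiltration of a relation and extended Dowker duality. arXiv:2310.11529, 2023.

## A. Preliminaries

For $E\subset G$, let $E^*\subset\mathbb T$ be the arc centered at $0$ with the same measure. For $f\ge0$, let $f^*=\int_0^\infty\mathbf 1_{\{f>y\}^*}\,dy$. This function is *symmetric decreasing*, meaning even and non-increasing on $[0,\frac12]$. The convolution of two centered arcs is symmetric decreasing. By integration over level sets, so is the convolution of any two non-negative symmetric decreasing functions.

**Lemma A.1.** *For non-negative measurable $p,q,f$ on $G$ and any $g\in G$,*

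$$\int_G(p*q)f\le\int_{\mathbb T}(p^**q^*)f^*,\qquad \int_Gf(z)f(zg)\,dz\ge\int_{\mathbb T}f^*(x)f^*(x+\tfrac12)\,dx.$$

*Proof.* Tao (2017, Theorem 1.1, and Remark 2.2 for non-abelian $G$) gives

$$\int_G\min(\mathbf 1_E*\mathbf 1_F,\tau)\ge\tau\min(|E|+|F|-\tau,1)\qquad\text{for }0\le\tau\le\min(|E|,|F|).$$

Centered arcs in $\mathbb T$ attain equality. The functions $\mathbf 1_E*\mathbf 1_F$ and $K=\mathbf 1_{E^*}*\mathbf 1_{F^*}$ have the same integral, so $\int(\mathbf 1_E*\mathbf 1_F-\tau)_+\le\int(K-\tau)_+$. Given $H\subset G$, let $\tau$ be the value of $K$ at the endpoints of $H^*$. Then

$$\int_H\mathbf 1_E*\mathbf 1_F\le\tau|H|+\int(K-\tau)_+=\int_{H^*}K.$$

Integration over level sets gives the first claim. The second follows in the same way from $|E\cap F|\ge(|E|+|F|-1)_+$, which is an equality for arcs with antipodal centers. ∎

For $u>0$ put

$$\alpha(u)=\frac u{\sinh u},\qquad \beta(u)=\frac{\cosh u-\alpha(u)}{\sinh u}.$$

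Then $\alpha'=-(u\coth u-1)/\sinh u<0$ and $\beta'=-2\alpha'/\sinh u>0$, and both functions map $(0,\infty)$ onto $(0,1)$. Define the decreasing homeomorphism $\Gamma$ of $[0,1]$ by $\Gamma(\alpha(u))=\beta(u)$.

**Lemma A.2.** *The function $\Gamma$ is strictly concave, $\Gamma(x)\ge1-x^2$, and $\int_0^1\Gamma=\int_0^1\Gamma^{-1}=\pi^2/12$.*

*Proof.* The derivative $\Gamma'(\alpha(u))=-2/\sinh u$ strictly decreases as $\alpha(u)$ increases. Since $e^{-2u}\le1-2u+2u^2$,

$$1-\beta(u)=\frac{u-(1-e^{-2u})/2}{\sinh^2u}\le\alpha(u)^2.$$

Both integrals equal $\int_0^\infty\alpha\beta'$, and differentiation verifies

$$\alpha\beta'=\frac u{3\sinh u}-\frac13\frac d{du}\left[\frac{2u^2}{\sinh^3u}-\frac{u\cosh u}{\sinh^2u}-\frac1{\sinh u}\right].$$

The bracket tends to $0$ at both ends. Finally, $\int_0^\infty u/\sinh u\,du=2\sum_{k\ge0}(2k+1)^{-2}=\pi^2/4$. ∎

**Lemma A.3.** *Let $X,Y$ be independent real random variables with densities $p,q$. Put $A=\int\sqrt{pq}$ and $\sigma=2\Pr(X<Y)-1$. Then $\sigma\le\Gamma(A)$. If $A=\alpha(u)$, equality holds exactly when $q=p/w^2$ almost everywhere, where $w=e^u(1-F)+e^{-u}F$ and $F$ is the distribution function of $X$.*

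*Proof.* The case $A=0$ is trivial, and $A=1$ forces $p=q$ and $\sigma=0$. Otherwise write $A=\alpha(u)$. Since $F(X)$ is uniform,

$$\int\frac pw=\int_0^1\frac{dy}{e^u(1-y)+e^{-u}y}=\alpha(u).$$

Also $\int qw=e^u\Pr(X>Y)+e^{-u}\Pr(X<Y)=\cosh u-\sigma\sinh u$. Therefore

$$0\le\int\Big(\sqrt{p/w}-\sqrt{qw}\Big)^2=\cosh u-\alpha(u)-\sigma\sinh u=(\beta(u)-\sigma)\sinh u.\qquad∎$$

## B. Proofs

### B.1 Proof of Theorem 3.4

Assume $\|f\|_2=1$. Let $X,X'$ be independent with density $f^2$, and put

$$T=|X-X'|,\qquad s(t)=\Pr(T\le t),\qquad A(t)=\int f(x)f(x-t)\,dx.$$

Expanding the square gives $\|f^2*f\|_2^2=\mathbb E A(T)$. For $t>0$, apply Lemma A.3 with $Y=X'+t$. By symmetry of $X-X'$ we have $\sigma=s(t)$, so $A(t)\le\Gamma^{-1}(s(t))$. Since $T$ has a density, $s(T)$ is uniform. Hence

$$\mathbb EA(T)\le\int_0^1\Gamma^{-1}=\frac{\pi^2}{12}.$$

Suppose equality holds. For a set of $t>0$ of positive measure, Lemma A.3 gives $f(x-t)^2=f(x)^2/w(x)^2$, with some $u=u(t)>0$. Integrating,

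$$F(x-t)=\frac{e^{-u}F(x)}{e^u(1-F(x))+e^{-u}F(x)}\qquad\text{for all }x.\tag{1}$$

The sets $\{F=0\}$ and $\{F=1\}$ are thus invariant under translation by $\pm t$, and so they are empty. For $\ell=\log\frac F{1-F}$, equation (1) says that $\ell(x)-\ell(x-t)$ is constant in $x$. The numbers $t$ with this property form a closed subgroup of $\mathbb R$ of positive measure, hence all of $\mathbb R$. So the continuous function $\ell$ is affine, say $\ell(x)=2\lambda(x-x_0)$. This gives $f=S_\lambda(\cdot-x_0)$.

Conversely, $S_\lambda$ satisfies (1) with $u=\lambda t$ for every $t>0$. Then $q=p/w^2$ and $A(t)=\int p/w=\alpha(\lambda t)$, so equality holds throughout. ∎

### B.2 Proof of Theorem 3.5

Scale the code so that $\sum_j\|f_j\|_2^2=1$. Then $d_{\rm rms}^2=2(1-\Lambda)$. Define

$$\Delta(g)=\frac12\int\|r(z)-r(zg)\|^2dz,\qquad U_j=\iint\rho_j(x)\rho_j(y)\Delta(x^{-1}y)\,dx\,dy.$$

We will show that *every* code satisfies

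$$\max_jU_j\ge\frac{\gamma(1-\Lambda)}{1-\Lambda/3},\qquad \max_jU_j>\frac18\sup_g\Delta(g).\tag{2}$$

This implies the theorem. Indeed, $2\Delta(x^{-1}y)=\int\|r(zx)-r(zy)\|^2dz$, so a $\kappa$-homogeneous code has $U_j\le\kappa^2\mathrm{Var}_j$. For a homogeneous code, $2\sup\Delta$ is the squared diameter.

**Step 1: reduction to the circle.** Recall that $h_j=f_j^*/\|f_j\|_2$, so $\rho_j^*=h_j^2$. On $\mathbb T$ put

$$A_j=h_j*h_j,\qquad a_j=A_j(\tfrac12),\qquad \nu_j=2\int_{1/4\le|x|\le1/2}h_j^2\in[0,1].$$

For $0\le t\le\frac12$, let $s_j(t)$ be the probability that two independent draws from $h_j^2$ have circular distance at most $t$. Write $A,a,\nu,s$ for the averages of these quantities with weights $\mu_j$, and set $D=1-A$.

The function $A$ is continuous and non-increasing on $[0,\frac12]$, from $1$ to $a$. Its integral over $\mathbb T$ is $\Lambda$, so $a\le\Lambda$.

Apply the first part of Lemma A.1 with $q=\rho_j$ and $f=f_k$, and take the supremum over $\|p\|_2=1$. This gives

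$$U_j=1-\sum_k\int\Big(\int\rho_j(x)f_k(zx)\,dx\Big)^2dz\ \ge\ 1-\sum_k\mu_k\|h_j^2*h_k\|_2^2=\int_0^{1/2}D\,ds_j=:Q_j.$$

The second part of the lemma gives $\sup\Delta\le1-a$. Put

$$Q=\sum_j\mu_jQ_j,\qquad v=\frac{\max_jQ_j}{1-\Lambda}.$$

**Step 2: cutting the circle.** Fix $j$ and $t\in[0,\frac12]$. Regard $p(x)=h_j(x+t/2)^2$ and $q(x)=h_j(x-t/2)^2$ as densities on the real interval $[-\frac12,\frac12]$. Then $\int\sqrt{pq}=A_j(t)$.

Let $b(t)$ be the $h_j^2$-mass of the arc of length $t$ centered at $\frac12$. The distribution functions of $p$ and $q$ satisfy

$$F_p(x)-F_q(x)=\int_{x-t/2}^{x+t/2}h_j^2-b(t).$$

Integrating against $q$ gives $\Pr(X<Y)-\frac12=\frac12s_j(t)-b(t)$, for independent $X\sim p$ and $Y\sim q$.

The function $b$ is convex, with $b(0)=0$ and $b(\frac12)=\nu_j/2$. So $b(t)\le t\nu_j$, and Lemma A.3 yields

$$s_j(t)\le\Gamma(A_j(t))+2t\nu_j.\tag{3}$$

By concavity of $\Gamma$, we get $s\le\Gamma(A)+2t\nu$. Integrate by parts, and use $\int_0^{1/2}2t\,dD=\Lambda-a$:

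$$Q=1-a-\int_0^{1/2}s\,dD\ \ge\ 1-a-\int_a^1\Gamma-\nu(\Lambda-a).$$

By Lemma A.2, $\int_a^1\Gamma\le\pi^2/12-a+a^3/3$. Hence

$$Q\ge\gamma-\frac{a^3}3-\nu(\Lambda-a).\tag{4}$$

**Step 3: bounding the error.** The Fourier coefficients $\hat A(k)$ are non-negative, they sum to $1$, and $\hat A(0)=\Lambda$. Writing $\rho=h_j^2$, we have

$$Q_j=\sum_{k\ne0}\hat A(k)\big(1-|\hat\rho(k)|^2\big).$$

The density $\rho$ is a mixture of centered arcs, and $|\sin k\theta|\le|k|\sin\theta$ on $[0,\pi]$. So for $k\neq0$,

$$|\hat\rho(k)|\le\hat\rho(1)=\int_{|x|\le1/4}\big(\rho(x)-\rho(x+\tfrac12)\big)\cos(2\pi x)\,dx\le1-\nu_j.$$

It follows that $\nu_j(2-\nu_j)\le v$.

Next, $a_j=2\int_{|x|\le1/4}h_j(x)h_j(x+\frac12)\,dx$. Monotonicity of $h_j$ gives $a_j\ge\nu_j$, and Cauchy–Schwarz gives $a_j^2\le\nu_j(2-\nu_j)$. In summary,

$$\nu_j(2-\nu_j)\le v,\qquad \nu\le a\le\sqrt v.\tag{5}$$

**Step 4: the first bound in (2).** It suffices to show $v(1-\Lambda/3)\ge\gamma$. If $v>\frac12$, the left side exceeds $\frac13>\gamma$. If $v\le\frac12$, then (5) gives $\nu_j\le\frac12$, and hence $\nu_j\le2v/3$. By (4) and (5),

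$$v(1-\Lambda)\ge Q\ge\gamma-\frac{va}3-\frac{2v}3(\Lambda-a)\ge\gamma-\frac{2v\Lambda}3.$$

This is the required inequality.

**Step 5: the second bound in (2).** Suppose that $\max_jQ_j\le(1-a)/8$. We have

$$1-a=2\sum_{k\text{ odd}}\hat A(k)\le2(1-\Lambda),$$

so $v\le\frac14$ and $\Lambda-a\le(1-a)/2$. By (5), $\nu\le\frac17$ and $\nu\le a\le\frac12$. Now (4) gives

$$\gamma\le(1-a)\Big(\frac18+\frac\nu2\Big)+\frac{a^3}3.$$

The right side is convex in $a$, so it is largest at an endpoint of $[\nu,\frac12]$. At $a=\frac12$ it is at most $\frac{11}{112}+\frac1{24}<0.14$. At $a=\nu$ it increases with $\nu\in[0,\frac17]$, and so is at most $\frac{33}{196}+\frac1{1029}<0.17$. Both contradict $\gamma>0.177$. Thus $\max_jU_j>(1-a)/8\ge\frac18\sup\Delta$. ∎

### B.3 Proofs of Corollaries 3.6 and 3.7

*Proof of Corollary 3.6.* By the strong laws for averages and U-statistics, $\mathrm{Var}_{\mathcal C}(c_j)\to\mathrm{Var}_j$ and $\bar d_R\to\bar d$ almost surely. The strict inequalities of Theorem 3.5 therefore hold for $M_m$ when $m$ is large. This proves part 1.

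It also shows that $\epsilon$-coherence implies $4\epsilon^{1/2}>\operatorname{diam}\mathcal R$, in either scaling. So $VR_{t+2\epsilon^{1/2}}(\mathcal R)$ is a full simplex for every $t\ge0$. Any two maps into it are homotopic. Hence the constant maps to and from a point form an $\epsilon^{1/2}$-interleaving. ∎

*Proof of Corollary 3.7.* Apply (2) to the step code $r(x)=r_{\lfloor mx\rfloor}$ on $\mathbb T$. Undoing the scaling,

$$\max_jU_j\ge\epsilon_*d_{\rm rms}^2\ge\epsilon_*\Big(1-\frac1m\Big)\bar d_R^{\,2}.$$

Put $e(k)=\|r_k-r_0\|^2$. Two independent draws from $\rho_j$ have the form $(I+\xi)/m$ and $(I'+\xi')/m$. Here $I,I'$ have law $V_{j,\cdot}$, the variables $\xi,\xi'$ are uniform on $[0,1)$, and all four are independent.

After a common uniform shift, the row indices of the two draws differ by $I'-I+\zeta$. The variable $\zeta$ is independent of $(I,I')$ and takes the values $-1,0,1$. Each of $\pm1$ has probability $\mathbb E(\xi'-\xi)_+=\frac16$. Moreover,

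$$e(k+1)+e(k-1)-2e(k)=2\langle r_1-r_0,\,r_{k+1}-r_k\rangle\le2\eta^2.$$

Therefore

$$U_j=\tfrac12\mathbb E\,e(I'-I+\zeta)\le\tfrac12\mathbb E\,e(I'-I)+\frac{\eta^2}6=\mathrm{Var}_{\mathcal C}(c_j)+\frac{\eta^2}6.\qquad∎$$

### B.4 Proof of Proposition 4.1

Restrict $\sqrt\lambda f(\lambda x)$ to $[-\frac12,\frac12]$ and regard it as a function on $\mathbb T$. Convolve it with $(1+\cos2\pi x)^N$ and normalize in $L^2$. The result is a non-negative symmetric decreasing trigonometric polynomial $h$. Choose $N=N(\lambda)$ so large that $h$ is within $o(1)$ of the original function in $L^2$, as $\lambda\to\infty$.

We claim that $\|h^2*h\|_2\to\|f^2*f\|_2$ and $\int h\to0$. For compactly supported $f$ this follows from scaling, since nothing wraps around the circle when $\lambda$ is large. The general case and the passage to $h$ follow by approximation. Indeed, by Young's inequality, $g\mapsto g^2*g$ is Lipschitz on bounded subsets of $L^2$, on both $\mathbb R$ and $\mathbb T$.

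For $n>2N$ put

$$r(x)=n^{-1/2}\big(h(x-j/n)\big)_{j\in\mathbb Z/n}.$$

Averaging over $n$ equally spaced points integrates trigonometric polynomials of degree less than $n$ exactly. So $\langle r(x),r(y)\rangle=A(x-y)$, where $A=h*h$. The code is therefore homogeneous, takes unit values, and has $\mathrm{Var}_j=1-\|h^2*h\|_2^2\to2\epsilon_f$. All distances are at most $\sqrt2$, and their mean square $2-2(\int h)^2$ tends to $2$. Hence $\bar d^{\,2}\to2$.

Let $M$ have rows $r(i/n)$. It is symmetric and circulant, and $W=V$ is circulant and doubly stochastic. Circulant matrices commute, so $\phi(r_i)=\psi(c_i)=r_iW$. Since $\|W\|_{\rm op}=1$, part 2 follows.

The number $W_{ij}\|r_i-\psi(c_j)\|^2$ depends only on $i-j$. Together with symmetry, this shows that all four coherence quantities coincide. They are Riemann sums for $\mathrm{Var}_j$, so choosing $n=n(\lambda)$ large proves part 1.

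For large $\lambda$, the polynomial $A$ is symmetric decreasing and non-constant, hence strictly decreasing on $[0,\frac12]$. Let $\eta\le2t\le\sqrt{2-2A(1/4)}$. Then $VR_t$ contains the $n$-gon of consecutive rows, and each edge joins points at circular distance at most $\frac14$.

Assign to each oriented edge its shortest signed displacement. The sum around a triangle is an integer of absolute value at most $\frac34$, so this is a cocycle. Its value on the $n$-gon is $1$, so the $n$-gon is non-zero in $H_1$. Finally, $A(1/4)\le2\int A\to0$, which proves part 3. ∎

### B.5 Proof of Theorem 4.2

We use the notation of B.2. Step 4 gives

$$\frac\gamma{1-\Lambda/3}\le v\le\frac{2\max_j\mathrm{Var}_j}{\bar d^{\,2}}\longrightarrow\gamma.$$

So $\Lambda\to0$, and $\nu\le a\le\Lambda$ gives $\nu,a\to0$. By (4) and $Q\le v$, we get $Q\to\gamma$. Consequently, both $\int s\,dD$ and $\int\Gamma(A)\,dD$ tend to $\pi^2/12$.

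**Step 1: most features have the same autocorrelation.** The map $A$ sends the measure $dD$ on $[0,\frac12]$ to Lebesgue measure on $[a,1]$. Where $0<A<1$, put

$$e_j=\big[\Gamma(A)+\Gamma'(A)(A_j-A)-\Gamma(A_j)\big]+\big[\Gamma(A_j)+\nu_j-s_j\big].$$

Both brackets are non-negative, by concavity and by (3). Also

$$\sum_j\mu_j\int e_j\,dD=\int\big(\Gamma(A)+\nu-s\big)\,dD\longrightarrow0.$$

By Markov's inequality, there are sets of indices of total weight tending to $1$ on which $\nu_j+\int e_j\,dD\to0$ uniformly.

Choose $\lambda$ with $A(1/\lambda)=\alpha(1)$ and $1/\lambda\in(0,\frac12)$. Since $\Lambda\ge2\alpha(1)/\lambda$, we have $\lambda\to\infty$. As $\|h_j-S_\lambda\|_2\le2$ always, it suffices to prove $\|h_j-S_\lambda\|_2\to0$ for an arbitrary choice of one index $j$ from each of these sets.

Strict concavity and the first bracket show that $A_j-A\to0$ in $dD$-measure. The second bracket then gives $s_j-\Gamma(A)\to0$ in $dD$-measure. We can therefore choose points at which both differences are $o(1)$ and whose $A$-values are $o(1)$-dense in $[0,1]$. The functions $A_j$ and $s_j$ are monotone with values in $[0,1]$, so

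$$A_j-A\to0\quad\text{and}\quad s_j-\Gamma(A_j)\to0\quad\text{uniformly on }[0,\tfrac12].\tag{6}$$

**Step 2: passing to the line.** Put $g(x)=\lambda^{-1/2}h_j(x/\lambda)$ on $|x|\le\lambda/2$. This function is symmetric decreasing with unit norm, so $g(x)^2\le1/(2|x|)$.

By Helly's theorem, every subsequence has a further subsequence along which $g\to g_\infty$ almost everywhere and $g^2dx$ converges vaguely to a measure

$$\omega=\theta_0\delta_0+g_\infty^2\,dx.$$

Let $\theta_\infty=1-\omega(\mathbb R)$ be the escaping mass. For each fixed $t>0$,

$$A_j(t/\lambda)\to\theta_\infty+(g_\infty*g_\infty)(t),\qquad s_j(t/\lambda)\to(\omega\otimes\omega)\{|x-y|\le t\}.$$

To verify these limits, split the circle of length $\lambda$ into three regions.

- On $|x|>L$, with $L>2t$, the function $g$ and its shift by $t$ have size and total variation $O(L^{-1/2})$. The contribution to the autocorrelation differs from the $g^2$-mass of the region by $O(t/L)$. Pairs within distance $t$ that meet the region have probability $O(t/L)$.
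- Neighborhoods of $0$ and $t$ of radius $\delta<t/2$ contribute $O(\sqrt{\delta/t})$ to $\int g(x)g(x-t)\,dx$, by Cauchy–Schwarz.
- On the rest, dominated convergence applies to the autocorrelation.

For $s_j$ on bounded regions we use vague convergence and $(\omega\otimes\omega)\{|x-y|=t\}=0$. Letting $L\to\infty$ and $\delta\to0$ proves both limits.

**Step 3: no mass is lost.** By (6),

$$(\omega\otimes\omega)\{|x-y|\le t\}=\Gamma\big(\theta_\infty+(g_\infty*g_\infty)(t)\big),\qquad \theta_\infty+(g_\infty*g_\infty)(1)=\alpha(1).\tag{7}$$

Let $t\to\infty$ and $t\to0$ in the first identity. Since $\Gamma(x)\ge1-x^2$,

$$(1-\theta_\infty)^2\ge1-\theta_\infty^2,\qquad \theta_0^2\ge1-(1-\theta_0)^2.$$

So $\theta_0,\theta_\infty\in\{0,1\}$. The second identity in (7) excludes the value $1$ for either of them, because $0<\alpha(1)<1$. Thus $\|g_\infty\|_2=1$, and $g\to g_\infty$ in $L^2$.

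The first identity in (7) now says that $g_\infty$ attains equality at every lag in B.1. By Theorem 3.4 and symmetry, $g_\infty=S_{\lambda'}$ for some $\lambda'$. Its autocorrelation at lag $1$ is $\alpha(\lambda')$, so $\lambda'=1$. Every subsequence therefore has a further subsequence converging to $S_1$. Undoing the scaling gives $\|h_j-S_\lambda\|_2\to0$. ∎
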